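\documentclass[11pt, leqno]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage, cite}
\newcommand{\LL}{\overline{\Lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\huge How Far Does Delay Instability Propagate under Max-Weight Scheduling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Max-Weight scheduling, a heavy-tailed flow can give infinite expected delay to a light-tailed flow with which it does not conflict. We ask how far from the heavy-tailed traffic this can happen. We study single-hop networks with IID arrivals, under mild moment conditions, whose constraints are given by a conflict graph of degree at most $\Delta$. With one heavy-tailed flow and traffic intensity $\rho<1/(2\Delta+1)$, delay instability travels exactly one hop. In contrast, for $\Delta\geq5$ and $\min\{5/6,8/\Delta\}<\rho<1$, there are networks of arbitrarily large diameter in which one heavy-tailed flow makes every flow delay unstable. Bipartite graphs exclude this: there the distance is bounded in terms of $\Delta$ and $\rho$ alone. For a line with the heavy-tailed flow at one end, we find the exact worst-case distance over rates and tails; it grows like $e^{2\rho/(1-\rho)}$. Finally, in any bipartite network, two conflicting flows with power-law tails of order $x^{-1-\gamma}$, $0<\gamma\leq1$, make every flow within $1/\gamma$ hops delay unstable, at all positive admissible rates. If the remaining flows are light-tailed and all rates are below $1/(\Delta+1)$, no other flow is delay unstable.
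\end{abstract}

\section{Introduction}

We study the spatial extent of the damage that heavy-tailed traffic causes in a queueing network. In a large wireless network each link interferes with only a few others, so one might hope that a bursty link hurts only its surroundings. Whether it does depends on the scheduling policy.

We consider the Max-Weight policy of Tassiulas and Ephremides \cite{TE92}. Markakis, Modiano, and Tsitsiklis \cite{MMT11} found two ways in which it makes a light-tailed flow \textbf{delay unstable}, that is, gives it infinite expected steady-state delay. The first is universal: a flow that conflicts with a heavy-tailed flow is delay unstable at all rates. The second is rate-dependent: in a network of three queues, a flow two hops away is delay unstable when its rate exceeds a threshold. Their examples stop at two hops. How far can delay instability go, and can it go far regardless of the rates?

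Later work has concentrated on deciding whether a given queue in a given network is delay stable. The three-queue threshold was shown to be sharp in \cite{MMT12}. Instability tests based on the fluid response to one large file, together with Lyapunov methods for stability, appear in \cite{MMT18}. The strongest result we know is due to Sharifnassab and Tsitsiklis \cite{ST21}, who characterize a robust form of delay stability through fluid trajectories with several jumps. They also give a three-queue example in which two large files destabilize a flow of arbitrarily small rate; there, all three flows share one constraint. Their criterion quantifies over all jump times, jump sizes, and small rate perturbations, and they point out that it appears hard to check. We use it as a tool. To our knowledge, the distance that delay instability travels in single-hop networks has not been studied.

Our \textbf{main contributions} concern networks described by a conflict graph of degree at most $\Delta$, under the assumptions of Section 2: i) with one heavy-tailed flow, the traffic intensity at which unbounded propagation first becomes possible is of order $1/\Delta$, and is at most $5/6$ already for $\Delta=5$; ii) on bipartite graphs, the range of one heavy-tailed flow is bounded at every intensity below one, uniformly in the size of the network and in the tail exponent; iii) on a line with the heavy-tailed flow at one end, we compute the worst-case range exactly; iv) on bipartite graphs, two conflicting power-law flows produce a universal phenomenon whose range grows without bound as their tails get heavier, and we identify exactly the flows that they affect in light traffic.

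Section 2 sets up the model and its link to fluid trajectories, and Section 3 describes the mechanisms informally. Section 4 treats one heavy-tailed flow and Section 5 treats several. Section 6 lists what remains open. The body gives proof sketches, and the appendices give complete proofs.

\section{Model and Problem Formulation}

We use the discrete-time model of \cite{MMT11}, with pairwise scheduling constraints. The flows are the $F\geq2$ vertices of a connected \textbf{conflict graph} $G$ with degrees at most $\Delta$. Distances and hops refer to $G$. The feasible schedules are the independent sets of $G$, which we identify with their indicator vectors, and $\LL$ is their convex hull. We write $e_f$ for a unit vector, $1_B$ for the indicator of a set $B$, and $\|\cdot\|$ for the Euclidean norm.

Flow $f$ receives a file of $A_f(t)\in Z_+$ packets at the end of slot $t$. Arrivals are IID over time and independent across flows, with rates $\lambda_f=E[A_f(0)]>0$. Each queue is served in order of arrival, and
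\[
Q_f(t+1)=Q_f(t)+A_f(t)-S_f(t)\cdot1_{\{Q_f(t)>0\}}.
\]
The schedule $S(t)$ maximizes the weight $\ip{s}{Q(t)}$ over feasible $s$, with ties broken uniformly at random. The \textbf{traffic intensity} is $\rho=\min\{r:\lambda\in r\LL\}$. We always assume that the traffic is admissible, i.e., $\rho<1$. If $G$ is bipartite, then
\begin{equation}
\LL=\{\mu\in[0,1]^F:\ \mu_u+\mu_v\leq1\mbox{ for every edge }uv\}; \label{bip}
\end{equation}
see \cite{S03}. In that case $\rho$ is the largest value of $\lambda_u+\lambda_v$ over the edges.

\medskip\noindent\textbf{Definition 1: (Tails)} Flow $f$ is heavy-tailed when $A_f(0)$ has infinite variance, and light-tailed when the variance is finite. Its tail exponent is $\gamma_f=\sup\{\gamma:E[A_f^{1+\gamma}(0)]<\infty\}$. It is a power-law flow if $\gamma_f\in(0,1]$ and $x^{1+\gamma_f}P(A_f(0)>x)$ has a finite positive limit as $x\to\infty$.

\medskip\textbf{We assume throughout that $\gamma_f>0$ for heavy-tailed flows and $\gamma_f>1$ for light-tailed flows.} This is needed only to prove delay stability.

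We take the following facts from \cite{MMT11} (Lemmas 1 and 2, Theorems 1 and 2). The chain $Q(t)$ is positive recurrent and converges in distribution to a vector $Q$. Flow $f$ is delay stable if and only if $E[Q_f]<\infty$. Heavy-tailed flows and their neighbors are delay unstable.

\medskip\noindent\textbf{Definition 2: (Range)} The range of delay instability is the largest distance from a delay unstable flow to the set of heavy-tailed flows.

\medskip Let $\LL(q)$ be the set of maximizers of $\ip{\mu}{q}$ over $\mu\in\LL$. Its elements are the mixtures of maximum-weight schedules.

\medskip\noindent\textbf{Definition 3: (Trajectories)} Let $\lambda(\cdot)$ be piecewise constant, with finitely many pieces and $\|\lambda(t)-\lambda\|\leq\eta$. Let $n$ jumps, of sizes $b_i>0$, occur at times $t_i\geq0$ at heavy-tailed flows $h_i$. An $\eta$-trajectory is a nonnegative function
\[
q(t)=\xi(t)-\int_0^t\mu(\tau)\,d\tau,\qquad \xi(t)=\int_0^t\lambda(\tau)\,d\tau+\sum_{i=1}^n b_ie_{h_i}1_{\{t\geq t_i\}},
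\]
with $\mu(t)\in\LL(q(t))$ for almost all $t$. Its \textbf{cost} is $\sum_i\gamma_{h_i}$.

\medskip We always take $\eta$ small enough that $\lambda(t)\in(0,1)^F$. Every input $\xi$ has a trajectory (Section 4 of \cite{ST21}), which is unique by Eq.\ (\ref{cmp}) below. These are the jumping fluid trajectories of \cite{ST21}, in integral form.

\medskip\noindent\textbf{Lemma 1:} \cite{ST21} Suppose that, for some $\eta>0$, every $\eta$-trajectory of cost at most one has $q_f\equiv0$. Then flow $f$ is delay stable.

\begin{proof}
The hypothesis is the Robust Jumping Fluid condition of \cite{ST21}; a jump at a light-tailed flow would by itself cost more than one. Since all tail exponents are positive, Theorem 5.1 of that paper gives $\sup_tE[Q_f(t)]<\infty$ when $Q(0)=0$. By Fatou's lemma, $E[Q_f]<\infty$.
\end{proof}

\noindent\textbf{Lemma 2:} Suppose that a $0$-trajectory with jumps at distinct times before $T$ has $q_f(T)>0$.

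(a) If there is only one jump, then flow $f$ is delay unstable.

(b) If all jumps are at power-law flows and the cost is $\Gamma$, then $\liminf_{x\to\infty}x^{\Gamma}P(Q_f>x)>0$. In particular, flow $f$ is delay unstable if $\Gamma\leq1$.

\medskip Part (a) is the test of \cite{MMT18}. Part (b) parallels the converse in \cite{ST21}, but applies to the given IID arrivals and not merely to some perturbation of them. Appendix 1.1 proves both.

\section{Overview of Main Results}

Consider a line of flows $0,1,2,\ldots$, in which only flow 0 is heavy-tailed. A large file at queue 0 starves queue 1 until the two queues are equal. From then on they share the server, and queue 2 grows if the time left to it is less than its rate. This is the effect found in \cite{MMT11}.

Now suppose that queues $0,\ldots,k$ are long, and that the even ones and the odd ones form the only two schedules of maximum weight. Another file at queue 0 breaks the tie, and all these even queues are served at full rate. If $k$ is even, queue $k+1$ is starved whatever its rate. Thus \textbf{a block of tied queues transmits a burst across its whole length}. If $k$ is odd, the file only helps queue $k+1$, and the block advances only if the rate of that queue is high enough. The required rate rises at every such step, and this eventually stops the propagation.

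The situation changes if flow 1 is also heavy-tailed. The tie can then be broken in either direction. Files that alternate between queues 0 and 1 extend the block by one hop each, so \textbf{no condition on the rates is needed}. The only limit is the probability of seeing that many large files close together.

Graphs with odd cycles allow a third mechanism. Even when every conflict is local, one facet of $\LL$ can involve flows at all distances, with geometrically decreasing coefficients. If a large file pushes the service rates onto such a facet, all of these queues start to grow at once. Then \textbf{a single file reaches the entire network}.

\section{One Heavy-Tailed Flow}

In this section exactly one flow, $h$, is heavy-tailed.

\subsection{General Conflict Graphs}

\noindent\textbf{Theorem 1: (Local and Global Propagation)}

(a) If $\rho<1/(2\Delta+1)$, the delay unstable flows are exactly $h$ and its neighbors.

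(b) Let $m\geq3$ and $d\geq1$ be integers, and let
\[
\frac{4m-2}{m(m+1)}<\rho<1.
\]
There is a conflict graph of maximum degree $2m-1$, containing a flow at distance $d+2$ from $h$, and a rate vector of intensity $\rho$, for which every flow is delay unstable. This holds for all arrival distributions with these rates under which $h$ is heavy-tailed.

\begin{proof}
(Sketch) In (a), the neighbors of $h$ can catch up with it but never overtake it. Flow $h$ therefore keeps a fraction $1/(2\Delta+1)$ of the time while it is backlogged, and all flows that do not conflict with it can be served during that time. In (b), flow $h$ belongs to a clique at the end of a long layered graph. Once the rest of the clique catches up with $h$, the trajectory moves along the normal of a constraint that involves all other flows. Appendix 2 has the details.
\end{proof}

With $m=3$, the range is unbounded at degree five and any intensity above $5/6$. With $m=\lceil\Delta/2\rceil$, it is unbounded at any intensity above $8/\Delta$. So the intensity at which unbounded propagation becomes possible is $\Theta(1/\Delta)$.

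\subsection{Bipartite Conflict Graphs}

Trees, grids, and even rings have bipartite conflict graphs under nearest-neighbor interference, as do the three-queue networks and the $2\times2$ switch of \cite{MMT11}. Denote the two sides by $X$ and $Y$, and set
\[
a_v=\lambda_v\quad(v\in X),\qquad a_v=1-\lambda_v\quad(v\in Y).
\]
Define $a_v(t)$ from $\lambda(t)$ in the same way. Every edge $xy$, with $x\in X$, satisfies $a_y\geq a_x+1-\rho$.

A flow is \textbf{forced} in state $q$ if it belongs to every maximum-weight schedule. A forced flow is nonempty and is served at unit rate. The next lemma, proved in Appendix 3, underlies all our stability results for bipartite graphs. It allows any number of heavy-tailed flows, and does not require the graph to be connected.

\medskip\noindent\textbf{Lemma 3: (Structure of Bipartite Trajectories)} Consider an $\eta$-trajectory on a bipartite graph.

(a) If $v$ is forced at time $t$, then $v$ is also forced at some time $t'\leq t$ at which a jump occurs on the side of $v$.

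(b) At almost every time, each nonempty flow is forced, or has a forced neighbor, or belongs to a \textbf{cluster}. A cluster is a connected set $C$ of at least two nonempty flows, whose members in $X$ are served at rate $\theta$ and whose members in $Y$ are served at rate $1-\theta$, where
\begin{equation}
\theta=\frac1{|C|}\sum_{u\in C}a_u(t). \label{avg}
\end{equation}

\medskip\noindent\textbf{Theorem 2: (Confinement)} Suppose that $G$ is bipartite and that $h$ is the only heavy-tailed flow.

(a) If $\rho\leq1/2$, the delay unstable flows are exactly $h$ and its neighbors.

(b) For every $\rho<1$, the range is at most a finite number $R(\Delta,\rho)$ that depends on nothing else.

\begin{proof}
(Sketch) Let $h\in X$. No flow of $Y$ is ever forced, so a light-tailed flow of $X$ can grow only in a cluster whose average (\ref{avg}) is below its rate. Members from $Y$ pull this average up. Hence the rate that a flow of $X$ needs in order to grow increases with its distance from $h$, and eventually exceeds one. Appendix 4 makes this precise.
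\end{proof}

\subsection{The Exact Range on a Line}

Let $G$ be the path $0,1,\ldots,n$, with $h=0$, and let $X$ be the set of even flows. Define
\[
\bar a_k=\frac{a_0+\cdots+a_k}{k+1},\qquad O_i=1+\frac13+\cdots+\frac1{2i-1},\qquad O_0=0.
\]

\noindent\textbf{Theorem 3: (Line Networks)} Suppose that flow 0 is the only heavy-tailed flow of the line, and let $f\geq1$.

(a) If $\lambda_k<\bar a_{k-1}$ for some even $k$ with $2\leq k\leq f$, then flow $f$ is delay stable.

(b) If $\lambda_k>\bar a_{k-1}$ for all such $k$, and flow 0 is a power-law flow with $\lceil f/2\rceil\gamma_0\leq1$, then flow $f$ is delay unstable.

(c) Fix $\rho\in(0,1)$. The largest range, over all lengths $n$, rate vectors of intensity $\rho$, and arrival distributions, is exactly $2i^*+1$, where
\[
i^*=\max\Big\{i\geq0:\ O_i<\frac{\rho}{1-\rho}\Big\}.
\]

\begin{proof}
(Sketch) A tied block on $0,\ldots,k-1$, with $k$ even, leaves a fraction $\bar a_{k-1}$ of the time to flow $k$. This gives (a) and (b). Passing flow $k$ raises the running average by at least $(1-\rho)/(k-1)$, which gives (c). The full argument is in Appendix 5.
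\end{proof}

For $f=2$, the threshold $\bar a_1=(1+\lambda_0-\lambda_1)/2$ is that of \cite{MMT11,MMT12}. Part (c) also shows that the constant $1/2$ in Theorem 2(a) is the best possible.

\medskip\noindent\textbf{Example 1: (Growth of the Range)} At intensities $0.5$, $0.6$, $0.7$, and $0.8$, the worst-case range on a line is $1$, $5$, $29$, and $837$ hops. We have $2O_i=\ln(4i)+c_E+o(1)$, where $c_E$ is Euler's constant. So the worst-case range is asymptotic to $\frac12e^{-c_E}e^{2\rho/(1-\rho)}$ as $\rho\to1$. Our construction attains it with very heavy tails, $\gamma_0\leq1/(i^*+1)$.

\section{Several Heavy-Tailed Flows}

Let two flows of a bipartite network conflict, and let $f$ be a third flow. One of the two is strictly closer to $f$. Call it $h$, call the other $h'$, and let $d$ be the distance from $h$ to $f$. Define
\[
\Gamma(f)=\lceil d/2\rceil\,\gamma_h+\lfloor d/2\rfloor\,\gamma_{h'}.
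\]

\noindent\textbf{Theorem 4: (Two Conflicting Heavy Tails)} Suppose that $G$ is bipartite and that $h,h'$ are conflicting power-law flows.

(a) For every admissible rate vector, $\liminf_{x\to\infty}x^{\Gamma(f)}P(Q_f>x)>0$. In particular, flow $f$ is delay unstable if $\Gamma(f)\leq1$.

(b) If all other flows are light-tailed and all rates are below $1/(\Delta+1)$, then flow $f$ is delay stable whenever $\Gamma(f)>1$.

\begin{proof}
(Sketch) Jumps that alternate between $h$ and $h'$ enlarge a tied ball around $h$ by one layer each. Conversely, in light traffic no member of a cluster grows. A light-tailed queue can then grow only next to a forced flow, and by Lemma 3(a) each hop uses a separate jump on the appropriate side. Both parts are proved in Appendix 5.
\end{proof}

A conflict between heavy-tailed flows is necessary for such a rate-independent effect.

\medskip\noindent\textbf{Proposition 1:} Suppose that $G$ is bipartite and that no two heavy-tailed flows conflict. Give rate $3/4$ to the heavy-tailed flows and rate $1/8$ to all others. Then the delay unstable flows are exactly the heavy-tailed flows and their neighbors.

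\medskip The proof is in Appendix 4. Thus, on bipartite graphs with sufficiently heavy power-law tails, the universal phenomenon has a complete description. \textbf{A light-tailed flow is delay unstable at all admissible rates if and only if it conflicts with a heavy-tailed flow, or two heavy-tailed flows anywhere in the network conflict with each other.} Tail exponents at most $1/F$ suffice.

\medskip\noindent\textbf{Example 2: (Grid)} Let $G$ be a large square grid with all rates below $1/5$, and consider power-law flows with tails of order $x^{-1.2}$, away from the boundary. With one such flow, exactly five flows are delay unstable. With two adjacent ones, the delay unstable flows are exactly the 72 flows within five hops of the pair. Lowering the rates rescues none of them.

\section{Discussion}

Local constraints do not guarantee that the effect of heavy-tailed traffic stays local under Max-Weight. A single heavy-tailed flow is confined by light load or by bipartite structure, and can reach an entire bounded-degree network when both are absent. For two conflicting power-law flows in a bipartite network, the tail exponents determine a region that no reduction of the load can protect.

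Several questions remain open. The two parts of Theorem 1 differ by a constant factor. Our bound $R(\Delta,\rho)$ is a tower of exponentials, whereas the largest range that we exhibit for one heavy-tailed flow on a bipartite graph is singly exponential in $1/(1-\rho)$. Parts (a) and (b) of Theorem 3 do not cover the case of equality, or determine the smallest number of jumps that reaches a given flow. Finally, we do not know whether Theorem 2(b) extends to all perfect graphs, whose stability regions are also described by local inequalities.

\section*{Appendix 1 - Background Material}

\subsection*{1.1 \ \ From Trajectories to Delay Instability}

We start with a standard consequence of the monotonicity of Max-Weight; much sharper bounds appear in \cite{STG20}. Let $q=\xi-\int\mu$ and $\tilde q=\tilde\xi-\int\tilde\mu$ have locally bounded inputs, with $\mu\in\LL(q)$ and $\tilde\mu\in\LL(\tilde q)$ almost everywhere. Then $\ip{q-\tilde q}{\mu-\tilde\mu}\geq0$. The function $Z=\int(\mu-\tilde\mu)=(\xi-\tilde\xi)-(q-\tilde q)$ therefore satisfies
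\[
\frac{d}{dt}\|Z\|^2=2\ip{Z}{\mu-\tilde\mu}\leq2\sqrt F\,\|\xi-\tilde\xi\|.
\]
It follows that
\begin{equation}
\|q(T)-\tilde q(T)\|\leq\|\xi(T)-\tilde\xi(T)\|+\Big(2\sqrt F\int_0^T\|\xi-\tilde\xi\|\,dt\Big)^{1/2}. \label{cmp}
\end{equation}

\begin{proof}[Proof of Lemma 2]
Start the network in steady state, and let $M$ be a large integer. Put $\tilde q(t)=Q(\lfloor Mt\rfloor)/M$, and let $\tilde\mu(t)$ be the vector of departures in slot $\lfloor Mt\rfloor$. Removing empty queues from a schedule does not change its weight, so $\tilde\mu(t)\in\LL(\tilde q(t))$. The corresponding input is
\[
\tilde\xi(t)=\frac1M\Big(Q(0)+\sum_{j<\lfloor Mt\rfloor}A(j)\Big)+O(1/M).
\]

Fix $\delta>0$ such that $3\delta<\min_ib_i$ and the intervals $[t_i,t_i+2\delta]$ are disjoint subsets of $[0,T)$. For a tuple $k$ of slots $k_i\in[Mt_i,M(t_i+\delta)]$, let $A^k$ be the arrival process with the $n$ entries $A_{h_i}(k_i)$ replaced by zero. Let $E_k$ be the event that

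i) $b_iM\leq A_{h_i}(k_i)\leq(b_i+\delta)M$ for every $i$; and

ii) $\|Q(0)\|\leq\delta M$, and $\|\sum_{j<N}(A^k(j)-\lambda)\|\leq\delta M$ for every $N\leq MT$.

\noindent The two conditions are independent. By the Strong Law of Large Numbers, (ii) has probability at least $1/2$ for large $M$. This is uniform in $k$, because the distribution of the removed entries does not depend on $k$. Under (ii), all other arrivals before slot $\lfloor MT\rfloor$ are at most $2\delta M+1<M\min_ib_i$. Hence the events $E_k$ are disjoint. There are at least $(\delta M/2)^n$ of them.

On $E_k$, the difference $\|\xi-\tilde\xi\|$ is $O(\delta)$ outside the $n$ intervals and $O(1)$ inside them. By Eq.\ (\ref{cmp}), we can fix $\delta$ so small that $\tilde q_f(T)\geq c:=q_f(T)/2$ on every $E_k$. By stationarity, there is some $c'>0$ such that, for all large $M$,
\[
P(Q_f\geq cM)\geq c'\prod_{i=1}^n\Big(M\cdot P\big(b_iM\leq A_{h_i}(0)\leq(b_i+\delta)M\big)\Big).
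\]
For power-law flows, the $i$th factor is of order $M^{-\gamma_{h_i}}$, which proves (b). For (a), sum over $M$. The left-hand sides add up to at most $E[Q_f]/c$. The right-hand sides add up to infinity, because $\sum_MM\cdot1_{\{b_1M\leq x\leq(b_1+\delta)M\}}$ is of order $x^2$ for large $x$.
\end{proof}

\subsection*{1.2 \ \ Regular Times and Deletion of Conflicts}

Call a time $t>0$ \textbf{regular} if the derivative $q'(t)$ exists and equals $\lambda(t)-\mu(t)$, if $\mu(t)\in\LL(q(t))$, and if
\[
\ip{c}{q(t)}=0\ \Longrightarrow\ \ip{c}{q'(t)}=0,\qquad\forall c\in\{-1,0,1\}^F.
\]
Trajectories are Lipschitz between jumps, and a Lipschitz function has zero derivative almost everywhere on its zero set. So almost every time is regular. At a regular time, tied schedules have weights with equal derivatives. The maximum weight over any family of schedules is then differentiable, with derivative $\ip{s}{q'(t)}$ for any maximizer $s$.

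We will often use the following fact. A Lipschitz function that starts at or below zero, and has nonpositive derivative at almost every time at which it is positive, never becomes positive. For example, an isolated light-tailed flow stays empty, and is served at rate $\lambda_f(t)$ almost everywhere.

\medskip\noindent\textbf{Lemma 4:} Let $G'$ be obtained from $G$ by deleting edges. Suppose that, for some $\eta>0$, every $\eta$-trajectory of $G'$ has $\mu(t)$ in the polytope $\LL$ of $G$, for almost all $t$. Then every light-tailed flow that is isolated in $G'$ is delay stable in $G$.

\begin{proof}
Fix an input and consider its trajectory in $G'$. The vector $\mu(t)$ lies in $\LL$ and maximizes the weight over a larger polytope. So this is also the unique trajectory of that input in $G$. The isolated flow stays empty, and Lemma 1 applies.
\end{proof}

\section*{Appendix 2 - Proof of Theorem 1}

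\subsection*{2.1 \ \ Part (a)}

Let $\rho'=1/(2\Delta+1)$, and choose $\eta$ so that $\lambda(t)\in\rho'\LL$. Let $N$ be the set of neighbors of $h$, and let $W$ be the set of flows outside $N\cup\{h\}$. Let $G'$ keep only the edges within $N\cup\{h\}$. Consider an $\eta$-trajectory of $G'$, along which $W$ stays empty. Let $\phi(t)$ be the maximum weight of an independent subset of $N$.

At a regular time with $q\neq0$, the restriction of $\mu$ to $N\cup\{h\}$ has the form $\mu_he_h+(1-\mu_h)\nu$. If $\mu_h<1$, then $\phi\geq q_h$, and $\nu$ is a mixture of nonempty independent subsets of $N$ of weight $\phi$. Thus $y=\sum_f\nu_f\geq1$, and $\|\nu\|^2\geq y^2/\Delta$. Since $(1-\rho')/\Delta=2\rho'$, the inequality $\mu_h<\rho'$ implies
\begin{equation}
\phi'=\ip{\nu}{\lambda(t)}-(1-\mu_h)\|\nu\|^2\leq\rho'y-2\rho'y^2\leq-\rho'<q_h'. \label{phi}
\end{equation}

Whenever $\phi>q_h$ we have $\mu_h=0$, so Eq.\ (\ref{phi}) applies. Jumps only decrease $\phi-q_h$. Therefore $\phi\leq q_h$ at all times. A regular time with $q\neq0$ and $\mu_h<\rho'$ would now have $\phi=q_h$, and hence $\phi'=q_h'$, contradicting Eq.\ (\ref{phi}). So $\mu_h\geq\rho'$ at all regular times with $q\neq0$. At such times,
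\[
\mu=\mu_h\Big(e_h+\frac{\lambda(t)1_W}{\mu_h}\Big)+(1-\mu_h)\nu\ \in\ \LL,
\]
where $\lambda(t)1_W$ is the restriction of $\lambda(t)$ to $W$. Indeed, $\lambda(t)1_W/\mu_h$ is a mixture of subsets of $W$ that are independent in $G$, and $h$ can be added to each of them. At regular times with $q=0$, we have $\mu=\lambda(t)\in\LL$. By Lemma 4, every flow of $W$ is delay stable. \qed

\subsection*{2.2 \ \ Part (b)}

Apart from $h$, our graph is the generalized Mycielski graph, or cone, over a clique. Geometric weights like those of Step 2 are familiar from the computation of fractional chromatic numbers of cones \cite{T01}.

\medskip\noindent\underline{Step 1: the network}

The flows are $h$, the levels $L_j=\{(j,1),\ldots,(j,m)\}$ for $0\leq j\leq d$, and a last level $L_{d+1}=\{z\}$. The set $K=L_0\cup\{h\}$ is a clique. For $j<d$, flow $(j,i)$ conflicts with $(j+1,i')$ if and only if $i\neq i'$. Flow $z$ conflicts with all of $L_d$. There are no other conflicts. The maximum degree is $2m-1$, and $z$ is at distance $d+2$ from $h$.

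Put $\ell=\rho/2$ and $r=m-1$. The flows of $K$ have rate $\ell/m$, and all others have rate $\ell$. To cover these rates, serve $h$ together with all odd levels for time $\ell$, and serve each $(0,i)$ together with $L_2,L_4,\ldots$ for time $\ell/m$. This takes total time $2\ell$. Since two flows of rate $\ell$ conflict, the intensity is exactly $\rho$.

\medskip\noindent\underline{Step 2: a long constraint}

Define a vector $p$ by $p_h=0$, $p_{(j,i)}=r^{-j}$, and $p_z=r^{-d}$. For a schedule $s$, put $c_j=|s\cap L_j|$. We claim that
\begin{equation}
\ip{s}{p}-\sum_{j=0}^dr^{-j}=\sum_{j=0}^dr^{-j}(c_j-1)+r^{-d}s_z\leq0. \label{facet}
\end{equation}
If $c_j\geq2$, then $j\geq1$ and $c_{j-1}=0$. The $j$th term is then at most $r^{-(j-1)}$, and the preceding term equals $-r^{-(j-1)}$. Similarly, $s_z=1$ implies $c_d=0$. So every positive term is cancelled by the term before it, which proves the claim.

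\medskip\noindent\underline{Step 3: a mixture of schedules}

For $\beta\geq0$, let $u_j=\ell-\beta r^{-j}$, and define
\begin{equation}
w_{d+1}=u_d,\qquad w_j=\frac{w_{j+1}+mu_j-1}{r},\quad j=d,\ldots,1. \label{rec}
\end{equation}
For $\beta=0$, this recursion iterates an increasing map with fixed point $w^*=(m\ell-1)/(m-2)$. It starts from $\ell\geq w^*$, so $w_1\geq w^*$. The lower bound on $\rho$ says precisely that $w^*>1/(m+1)$. Since $w_1$ is affine and decreasing in $\beta$, we can fix $\beta>0$ such that
\begin{equation}
w_1=\frac{1+m\beta}{m+1}. \label{beta}
\end{equation}
We have $w_d\leq w_{d+1}$, because $u_d<1/2$. As $u_j$ increases with $j$, backward induction in Eq.\ (\ref{rec}) gives
\[
0<w_1\leq w_2\leq\cdots\leq w_{d+1}<1/2.
\]

Set $w_0=w_{-1}=0$. Let $J$ take the value $j\in\{0,\ldots,d\}$ with probability $w_{j+1}-w_{j-1}$, and the value $\infty$ with the remaining probability $1-w_d-w_{d+1}$. Let $I$ be independent of $J$ and uniform on $\{1,\ldots,m\}$. Form a random set consisting of: i) the flows $(j,I)$ with $j\leq d$ and $j<J$; ii) the entire levels $L_{J+1},L_{J+3},\ldots$, as far as they exist; iii) the flow $h$, if $J=0$.

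This set is a feasible schedule. It contains exactly one flow of $K$. It also attains equality in Eq.\ (\ref{facet}), because each empty level $j\leq d$ is followed by a full one. It therefore has maximum weight for every nonnegative combination of $1_K$ and $p$.

Let $\mu^*$ be its mean. Level $j\geq1$ is included entirely with probability $w_j$, and $P(J>j)=1-w_j-w_{j+1}$ for $j\leq d$. Using Eqs.\ (\ref{rec}) and (\ref{beta}), we obtain $\mu^*_h=w_1$, $\mu^*_z=u_d$, and
\[
\mu^*_{(0,i)}=\frac{1-w_1}{m}=w_1-\beta,\qquad
\mu^*_{(j,i)}=w_j+\frac{1-w_j-w_{j+1}}m=u_j,\quad1\leq j\leq d.
\]
In vector form, $\lambda-\mu^*=\beta p-(w_1-\ell/m)1_K$.

\medskip\noindent\underline{Step 4: the trajectory}

Apply a unit jump to $h$ at time 0. During $[0,1]$, serve $h$ at unit rate, do not serve $L_0$, and serve all other flows at their arrival rates. This is feasible. It has maximum weight, since $q_h(t)-q_{(0,i)}(t)=1-t\geq0$ and all other queues are empty. It leads to $q(1)=(\ell/m)1_K$.

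Now use $\mu^*$. Then
\[
q(1+t)=\Big(\frac{\ell}{m}-\Big(w_1-\frac\ell m\Big)t\Big)1_K+\beta t\,p.
\]
For small $t>0$, both coefficients are positive. By Step 3, $\mu^*\in\LL(q(1+t))$, so this is a $0$-trajectory with one jump. All of its coordinates are positive, and Lemma 2(a) shows that every flow is delay unstable. \qed

\section*{Appendix 3 - Proof of Lemma 3}

We use the classical lattice structure of independent sets in bipartite graphs, which underlies the Dulmage-Mendelsohn decomposition \cite{DM58}. For schedules $s$ and $s'$, let $s\wedge s'$ agree with $s\cap s'$ on $X$ and with $s\cup s'$ on $Y$. Define $s\vee s'$ with the sides exchanged. Both are schedules, and their indicator vectors add up to $s+s'$. In particular, maximum-weight schedules are closed under $\wedge$.

Define the margin of flow $v$ by
\[
\psi_v(q)=\max_s\ip{s}{q}-\max_{s\not\ni v}\ip{s}{q}\geq0.
\]
Flow $v$ is forced exactly when $\psi_v>0$. By symmetry, we take $v\in X$ in the first two steps.

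\medskip\noindent\underline{Step 1: margins do not increase between jumps}

Consider a regular time with $\mu_v=1$. Write $\mu$ as a mixture of maximum-weight schedules with positive coefficients, and let $s$ be their meet under $\wedge$. Then $s$ has maximum weight and contains $v$. Moreover, $\mu=1$ on $s\cap X$, and $\mu=0$ on $Y\setminus s$.

Let $s'$ be a heaviest schedule that omits $v$. Since $s\vee s'$ is no heavier than $s$, the schedule $s\wedge s'$ is at least as heavy as $s'$. It also omits $v$, so we may use it in place of $s'$. Then $v\in s\setminus s'\subseteq X$ and $s'\setminus s\subseteq Y$, and
\[
\frac{d}{dt}\psi_v=\sum_{u\in s\setminus s'}(\lambda_u(t)-1)-\sum_{u\in s'\setminus s}\lambda_u(t)<0.
\]
A nonnegative function has zero derivative wherever it vanishes and is differentiable. Thus, at regular times, $\mu_v=1$ implies $\psi_v>0$. The converse is immediate. So $v$ is forced if and only if $\mu_v=1$, and the derivative of $\psi_v$ is nonpositive at every regular time.

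\medskip\noindent\underline{Step 2: jumps on the other side do not increase margins}

Let $\tilde q=q+be_g$, with $g\in Y$ and $b>0$. Let $s$ be a heaviest schedule for $\tilde q$, and let $s'$ be a heaviest schedule omitting $v$ for $q$. The schedule $s\wedge s'$ omits $v$, and contains $g$ if $s$ does. Hence
\[
\ip{s}{\tilde q}+\ip{s'}{q}\leq\ip{s\vee s'}{q}+\ip{s\wedge s'}{\tilde q},
\]
which gives $\psi_v(\tilde q)\leq\psi_v(q)$.

The margin is zero in the empty state, and can increase only at jumps on the side of $v$. Taking $t'$ to be the time of the last such jump up to $t$ proves (a).

\medskip\noindent\underline{Step 3: clusters}

Consider a regular time and a nonempty flow $v$ on either side. If $\mu_v=1$, then $v$ is forced. If $\mu_v=0$, some neighbor is served at unit rate, since otherwise Eq.\ (\ref{bip}) would allow us to increase $\mu_v$. That neighbor is forced.

Suppose now that $0<\mu_v<1$. Put $\theta_u=\mu_u$ on $X$ and $\theta_u=1-\mu_u$ on $Y$, so that the edge constraints read $\theta_x\leq\theta_y$. Let $\theta=\theta_v$, and let $C$ be the component of $v$ in the subgraph induced by the nonempty flows with $\theta_u=\theta$.

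Set the service rates of the empty flows to zero. The resulting vector still has maximum weight, and every edge leaving $C$ now has a slack constraint. The common value $\theta$ on $C$ can thus be moved slightly in either direction. Optimality then requires
\[
\sum_{u\in C\cap X}q_u=\sum_{u\in C\cap Y}q_u.
\]
In particular, $C$ meets both sides. By regularity, the two sums have equal derivatives. This says that $\sum_{u\in C}(a_u(t)-\theta)=0$, which is Eq.\ (\ref{avg}). \qed

\medskip For later use, note that each edge of a spanning tree of $C$ has an endpoint in $Y$. Therefore
\begin{equation}
|C|-1\leq\Delta\,|C\cap Y|,\qquad\mbox{and so}\qquad|C\cap Y|\geq\frac{|C|}{\Delta+1}. \label{frac}
\end{equation}

\section*{Appendix 4 - Proofs of Theorem 2 and Proposition 1}

Suppose that all heavy-tailed flows lie in $X$. By Lemma 3, no flow of $Y$ is ever forced. So, at almost every time, each $y\in Y$ satisfies
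\begin{equation}
\mu_y=\lambda_y(t),\qquad\mbox{or}\qquad\mu_y=0,\qquad\mbox{or}\qquad\mu_y=1-\theta\mbox{ for a cluster containing }y. \label{three}
\end{equation}
The first case is that of an empty queue. In the proof of Theorem 2 we take $h\in X$.

\begin{proof}[Proof of Theorem 2(a)]
Let $G'$ keep only the edges at $h$. By Lemma 4 and Eq.\ (\ref{bip}), it suffices to check that trajectories of $G'$ satisfy $\mu_x+\mu_y\leq1$ on every deleted edge $xy$, where $x\in X$. Flow $x$ is isolated in $G'$, so $\mu_x=\lambda_x(t)$. For small $\eta$, the constraint holds in the first two cases of Eq.\ (\ref{three}). In the third case, the cluster $C$ consists of $h$ and some of its neighbors, including $y$. Since $\rho\leq1/2$,
\[
\sum_{u\in C}(a_u-\lambda_x)=\lambda_h+(1-\lambda_y-2\lambda_x)+\sum_{u\in C\setminus\{h,y\}}(1-\lambda_u-\lambda_x)\geq\lambda_h>0.
\]
For small $\eta$ this gives $\theta>\lambda_x(t)$, as required.
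\end{proof}

\begin{proof}[Proof of Theorem 2(b)]
Put $\epsilon=1-\rho$ and $\delta=\epsilon/(3\Delta+3)$, and take $\eta\leq\delta/2$. Define
\[
r_0=0,\qquad r_{j+1}=r_j+\big\lceil2(\Delta+1)^{r_j+1}/\delta\big\rceil,\qquad J=\lceil1/\delta\rceil.
\]
Fix an $\eta$-trajectory. We prove the following claim by induction on $j\leq J$: every $x\in X$ with $\lambda_x\leq j\delta$, at distance more than $r_j$ from $h$, stays empty. For $j=0$ there are no such flows.

Assume the claim for some $j<J$. Let $B$ be the ball of radius $r_j+1$ around $h$, so that $|B|\leq(\Delta+1)^{r_j+1}$. Let $x\in X$ have $\lambda_x\leq(j+1)\delta$ and be at distance more than $r_{j+1}$ from $h$. Consider a regular time with $q_x>0$. Flow $x$ has no forced neighbor, and if it is forced then $q_x'<0$. Otherwise it lies in a cluster $C$.

The members of $C$ are nonempty. By the induction hypothesis, each member $u\in X$ at distance more than $r_j$ has $a_u>j\delta$. Each member $u\in Y\setminus B$ is adjacent to one of these, so it has $a_u>j\delta+\epsilon$. Since $j\delta+\epsilon<2$, all members satisfy
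\[
a_u\geq j\delta+\epsilon\cdot1_{\{u\in Y\}}-2\cdot1_{\{u\in B\}}.
\]
If $C$ meets $B$, then $|C|\geq r_{j+1}-r_j\geq2|B|/\delta$, because $C$ is connected. In either case, $2|C\cap B|/|C|\leq\delta$. Eqs.\ (\ref{avg}) and (\ref{frac}) now give
\[
\mu_x\geq j\delta+\frac{\epsilon}{\Delta+1}-\delta-\eta=(j+2)\delta-\eta\geq\lambda_x(t).
\]
So $q_x'\leq0$, and $x$ stays empty. This completes the induction.

Since $J\delta\geq1$, all flows of $X$ beyond distance $r_J$ stay empty. A flow of $Y$ beyond distance $r_J+1$ has only empty neighbors. It is served at unit rate whenever it is nonempty, so it stays empty too. Lemma 1 gives the result, with $R(\Delta,\rho)=r_J+1$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
The intensity is at most $7/8$. Let $G'$ keep only the edges incident to heavy-tailed flows. This graph is bipartite with a new pair of sides: the heavy-tailed flows form $X$, and the light-tailed flows form $Y$. With these sides, $a_u\geq3/4$ for all $u$. By Eq.\ (\ref{three}), trajectories of $G'$ serve each light-tailed flow at rate at most $1/4+\eta$. Every deleted edge joins two light-tailed flows, so its constraint holds. Since $G$ is bipartite, Eq.\ (\ref{bip}) and Lemma 4 apply.
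\end{proof}

\section*{Appendix 5 - Proofs of Theorems 3 and 4}

\subsection*{5.1 \ \ Enlarging a Tied Block}

A state $q$ is \textbf{tied on} $B$ if it vanishes outside $B$, and the maximum-weight independent subsets of $B$ are exactly $B\cap X$ and $B\cap Y$. The zero state is tied on any single flow. If $B$ meets both sides, a tied state is positive on all of $B$: otherwise, removing an empty flow from its side would give a third maximizer.

\medskip\noindent\textbf{Lemma 5:} Let $q$ be tied on a connected set $B$, and let $g\in B\cap X$ be heavy-tailed. Suppose that the set $N$ of neighbors of $B$ outside $B$ is nonempty and contained in $Y$. Then, with the arrival rates fixed at $\lambda$, one jump at $g$ leads in positive time to a state tied on $B\cup N$. The same holds with $X$ and $Y$ exchanged.

\begin{proof}
Apply a jump of small size $b$. Serve $B\cap X$ at unit rate, do not serve $(B\cap Y)\cup N$, and serve all other flows at their arrival rates. This is feasible, because the latter flows have no neighbor in $B$. Continue for time $b/\kappa$, where
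\[
\kappa=\sum_{u\in B\cap X}(1-\lambda_u)+\sum_{u\in(B\cap Y)\cup N}\lambda_u.
\]
The state stays within $O(b)$ of $q$, and vanishes outside $B\cup N$. It also stays nonnegative. If $|B|\geq2$, this is because $q$ is positive on $B$ and $b$ is small. If $B=\{g\}$, it is because $\kappa>1-\lambda_g$.

For small $b$, every maximum-weight schedule during this period also has maximum weight for $q$. It therefore meets $B$ in $B\cap X$ or in $B\cap Y$. In the first case it contains no flow of $N$. In the second case it can contain all of $N$, and it must do so once those queues are positive. At time $t$ after the jump, the weight of $B\cap X$ exceeds that of $(B\cap Y)\cup N$ by $b-\kappa t$. So the chosen service vector has maximum weight throughout, and the final state is tied on $B\cup N$.
\end{proof}

\subsection*{5.2 \ \ Proof of Theorem 3}

\noindent\underline{Part (a)}

Let $K\leq f$ be the smallest even $k\geq2$ with $a_k<\bar a_{k-1}$. We first check by induction that $a_k\geq\bar a_{k-1}$ for $1\leq k<K$. For even $k$, this follows from the choice of $K$. For odd $k$, we have $a_k>a_{k-1}\geq\bar a_{k-1}$, where the last inequality is trivial for $k=1$ and otherwise follows from $a_{k-1}\geq\bar a_{k-2}$.

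Thus $\bar a_0\leq\cdots\leq\bar a_{K-1}$. Consequently, the average of $a$ over any interval $\{i,\ldots,K-1\}$ is at least $\bar a_{K-1}$, which exceeds $\lambda_K$.

Let $G'$ keep only the edges among $0,\ldots,K-1$. In $G'$, a cluster containing $K-1$ is an interval of the above form. For small $\eta$, Eq.\ (\ref{three}) therefore gives $\mu_{K-1}+\lambda_K(t)\leq1$. The flows $k\geq K$ are served at their arrival rates, so the constraints of all deleted edges hold. By Lemma 4, these flows are delay stable.

\medskip\noindent\underline{Part (b)}

We build a $0$-trajectory that passes through states tied on $\{0,\ldots,k\}$, for $k=0,\ldots,f$. It starts at the zero state. For odd $k$, Lemma 5 leads from $k-1$ to $k$ with one jump at flow 0.

For even $k$ we use no jump. Put $\theta=\bar a_k$, which is less than $\lambda_k$ by assumption. Among the flows $0,\ldots,k$, serve the even ones at rate $\theta$ and the odd ones at rate $1-\theta$. Serve the later flows at their arrival rates. This is feasible by Eq.\ (\ref{bip}), since $\theta<\lambda_k$.

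Queue $k$ grows, and the queues before it stay positive for a short time. The weights of the even and the odd flows stay equal, because their difference has derivative $\sum_{j\leq k}(a_j-\theta)=0$. For a short time, every maximum-weight schedule meets $\{0,\ldots,k-1\}$ in one of its two sides. If it is the even side, the schedule must contain $k$. If it is the odd side, it cannot. So the service vector has maximum weight, and the state becomes tied on $\{0,\ldots,k\}$.

We reach $q_f>0$ with $\lceil f/2\rceil$ jumps, at distinct times. Lemma 2(b) applies.

\medskip\noindent\underline{Part (c)}

Put $\epsilon=1-\rho$. Suppose that some flow $f\geq2i$ is delay unstable, where $i\geq1$. By (a), every even $k$ with $2\leq k\leq2i$ has $a_k\geq\bar a_{k-1}$. Hence $\bar a_k\geq\bar a_{k-1}$ and $a_{k-1}\geq a_k+\epsilon\geq\bar a_{k-1}+\epsilon$. It follows that
\[
\bar a_{k-1}-\bar a_{k-2}=\frac{a_{k-1}-\bar a_{k-1}}{k-1}\geq\frac{\epsilon}{k-1}.
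\]
Summing gives $\bar a_{2i-1}\geq\epsilon O_i$, and so $1>a_{2i-1}\geq\epsilon(O_i+1)$. This means $O_i<\rho/(1-\rho)$, that is, $i\leq i^*$. The range is therefore at most $2i^*+1$.

To attain this value, take $n=2i^*+1$ and, for a small $\delta>0$, set
\[
\lambda_{2i}=\epsilon O_i+(i+1)\delta\quad(0\leq i\leq i^*),\qquad
\lambda_{2i-1}=\rho-\lambda_{2i}\quad(1\leq i\leq i^*),
\]
and $\lambda_n=\rho-\lambda_{n-1}$. The rates are positive, because $\epsilon O_{i^*}<\rho$. The intensity is $\rho$, because $\lambda_{2i}$ increases with $i$. Also, $a_{2i-1}=\lambda_{2i}+\epsilon$ for $1\leq i\leq i^*$.

If $\delta$ were zero, we would have $\bar a_{2i-1}=\bar a_{2i}=\epsilon O_i$. This follows by induction, from the identity $(2i-1)O_{i-1}+O_i+1=2iO_i$. The terms in $\delta$ add $(i+1)\delta$ to $\lambda_{2i}$, and strictly less to $\bar a_{2i-1}$. So the rate condition of (b) holds with $f=n$. Flow $n$ is then delay unstable when flow 0 is a power-law flow with $\gamma_0\leq1/(i^*+1)$. \qed

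\subsection*{5.3 \ \ Proof of Theorem 4}

\noindent\underline{Part (a)}

Let $B_j$ be the ball of radius $j$ around $h$. Its outside neighbors are the flows at distance $j+1$. They lie on the side opposite to $h$ when $j$ is even, and on the side opposite to $h'$ when $j$ is odd. In the latter case $h'\in B_j$.

Start from the zero state, which is tied on $B_0$, and apply Lemma 5 a total of $d$ times, with $g=h,h',h,\ldots$\ in turn. The resulting $0$-trajectory has cost $\Gamma(f)$. It reaches a state tied on $B_d$, in which $q_f>0$. Lemma 2(b) gives the result.

\medskip\noindent\underline{Part (b)}

Choose $\eta$ so that all rates stay below $\lambda^*=1/(\Delta+1)$. Let $v$ belong to a cluster $C$, and name the sides so that $v\in X$. By Eqs.\ (\ref{avg}) and (\ref{frac}),
\[
|C|\,(\mu_v-\lambda_v(t))=\sum_{u\in C\setminus\{v\}}(a_u(t)-\lambda_v(t))\geq|C\cap Y|(1-\lambda^*)-(|C|-1)\lambda^*\geq0.
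\]
So, by Lemma 3(b), at almost every time a nonempty queue can have a positive derivative only if it has a forced neighbor.

Suppose that a light-tailed flow $v$ has $q_v(t)>0$. The function $q_v$ is Lipschitz and starts at zero, so $v$ has a forced neighbor $u$ at some time before $t$. By Lemma 3(a), there is a time $t'<t$ at which a jump occurs on the side of $u$ and $q_u(t')>0$. If $u$ is light-tailed, repeat the argument from $u$ and $t'$. The jump times strictly decrease, so the process ends at a heavy-tailed flow.

Thus, if $q_f$ is ever positive, there is a walk $v_0,v_1,\ldots,v_k=f$ with $v_0\in\{h,h'\}$, together with $k$ distinct jumps, one on the side of each of $v_0,\ldots,v_{k-1}$. These jumps alternate between $h$ and $h'$. If $v_0=h$, then $k\geq d$. If $v_0=h'$, then $k\geq d+1$. In both cases they include $d$ alternating jumps beginning at $h$, so the cost is at least $\Gamma(f)$. When $\Gamma(f)>1$, Lemma 1 shows that flow $f$ is delay stable. \qed

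\end{document}
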